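# A counterexample and a sharp convergence radius for the cyclic Paardekooper method with one-sided angle bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paardekooper's method is the Jacobi-like algorithm for real skew-symmetric matrices. Its row-cyclic version is the first step of a recent algorithm of Mataigne and Absil for real normal matrices. We show that this version is not globally convergent in exact arithmetic when, as in common formulas for the $2\times2$ singular value decomposition, the rotation angle on a fixed side is taken in $[-\pi/4,\pi/4]$. For every even order $n\ge12$, we construct singular matrices whose largest pair of eigenvalues is never found. Conversely, for these and more general choices of angles, the off-diagonal norm tends to zero if $n\le6$, or if it is initially at most $\sqrt2$ times the smallest nonzero singular value. The counterexample shows that the constant $\sqrt2$ is optimal.

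## 1. Introduction

The row-cyclic Jacobi algorithm diagonalizes every symmetric matrix if its angles are taken in $[-\pi/4,\pi/4]$. This was proved by Forsythe and Henrici in 1960 [4]. Each sweep even reduces the off-diagonal norm by a factor that depends only on the order of the matrix [7]. Convergence is also known for Kogbetliantz's algorithm for the singular value decomposition (SVD) of triangular matrices [3], and for block Jacobi methods whose transformations have uniformly invertible diagonal blocks [2].

In 1971, Paardekooper [12] introduced the analog of Jacobi's algorithm for real skew-symmetric matrices; see also [5]. A step reduces a $4\times4$ submatrix to real Schur form by two $2\times2$ SVDs. The method converges if the largest off-diagonal block is always selected [12], and its local convergence is studied in [13]. To our knowledge, global convergence under the cyclic strategy has been neither proved nor disproved. The theory of [2, 4] does not apply, because a $2\times2$ SVD may force one of its two angles to be $\pm\pi/2$.

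This question underlies the algorithm of Mataigne and Absil [10] for a real normal matrix, which starts with cyclic Paardekooper sweeps on the skew-symmetric part. The first version of [10] derives a termination theorem from the global convergence of these sweeps. A later version distinguishes the cyclic strategy from the one covered by [12].

In this paper, we determine how far a convergence theorem in terms of the off-diagonal norm can go. We call a choice of angles *one-sided* if the angle on a fixed side of the SVD lies in $[-\pi/4,\pi/4]$; see Definition 2.1. We prove the following in exact arithmetic.

- For one-sided choices, and for more general *admissible* ones, the off-diagonal norm of $\Omega$ tends to zero if it starts at or below $\sqrt2\,\sigma_+$, where $\sigma_+$ is the smallest nonzero singular value. It always tends to zero if $n\le6$ (Theorem 3.2).
- For one-sided choices and every even $n\ge12$, the method can fail, and it can do so from an off-diagonal norm arbitrarily close to $\sqrt2\,\sigma_+$ (Theorem 5.4 and Corollary 5.5).
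- For one-sided choices, the algorithm of [10] can run forever. This happens for every normal spectrum of even order with four real eigenvalues and four distinct positive imaginary parts, once the tolerance is small enough (Corollary 6.1).

The idea that large rotations can keep an entry away from all pivots is classical [4, 6]. The difficulty here is that the matrix itself must force such rotations infinitely often, although one angle never exceeds $\pi/4$. We achieve this with a rapidly converging $6\times6$ SVD iteration whose large angles follow the five-periodic recurrence of Lyness [9]. The counterexample does not cover the choice of angles that minimizes the sum of their moduli.

**Organization of the paper.** Section 2 recalls the method and specifies the angles. Section 3 proves the convergence result. Section 4 illustrates how an entry can be hidden, and Section 5 constructs the counterexample. Section 6 gives consequences for normal matrices and for the number of sweeps. The entrywise estimates are in Appendix A.

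**Notation.** We let $n=2m\ge4$. The set of real skew-symmetric matrices of order $n$ is $\mathrm{Skew}(n)$, and $\mathrm{skew}(A)=\frac12(A-A^\top)$. *Block* $i$ consists of the indices $2i-1$ and $2i$. The Frobenius norm of the part of a matrix outside its $2\times2$ diagonal blocks is $\mathrm{offschur}$, and that of the part outside its diagonal is $\mathrm{offdiag}$. We write
$$R(\alpha)=\begin{bmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{bmatrix},$$
and $G(\alpha,k,l)$ for the Givens rotation that acts as $R(\alpha)$ on the indices $k,l$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The coordinate vectors are $e_1,e_2,\dots$.

## 2. The cyclic Paardekooper method

### 2.1. The angles of a $2\times2$ SVD

Let $M=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$. A pair $(\alpha,\beta)\in[-\pi/2,\pi/2]^2$ *diagonalizes* $M$ if $R(\alpha)^\top MR(\beta)$ is diagonal. We call $\alpha$ the left angle and $\beta$ the right angle. Adding and subtracting the two off-diagonal entries gives the equivalent conditions
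$$
\begin{aligned}
(a-d)\sin(\beta+\alpha)&=(b+c)\cos(\beta+\alpha),\\
(a+d)\sin(\beta-\alpha)&=(b-c)\cos(\beta-\alpha).
\end{aligned}\tag{2.1}
$$
Since $R(\alpha)$ diagonalizes $MM^\top$ and $R(\beta)$ diagonalizes $M^\top M$, we also have
$$
\tan2\alpha=\frac{2(ac+bd)}{a^2+b^2-c^2-d^2},\qquad \tan2\beta=\frac{2(ab+cd)}{a^2+c^2-b^2-d^2},\tag{2.2}
$$
whenever the denominators are nonzero.

A common way to solve (2.1) is to compute one angle from (2.2) and then deduce the other; see, e.g., [11, eq. (19)]. With the principal arctangent, the first angle lies in $[-\pi/4,\pi/4]$. Another way is to symmetrize $M$ by a left rotation and then apply a Jacobi rotation [1]. With the usual Jacobi angle, this gives $|\beta|\le\pi/4$.

### 2.2. Steps and sweeps

We follow [10, Section 3]. The *pivot* of the step $(i,j)$ is the $4\times4$ principal submatrix $[\omega_{kl}]$ on the blocks $i$ and $j$. The step has two parts.

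1. A pair $(\alpha,\beta)$ diagonalizes $\left[\begin{smallmatrix}\omega_{21}&\omega_{23}\\ \omega_{41}&\omega_{43}\end{smallmatrix}\right]$. The similarity by $G_1=G(\alpha,2,4)G(\beta,1,3)$ gives $[\omega'_{kl}]$. It does not change $\omega_{31}$ or $\omega_{24}$.
2. A pair $(\hat\alpha,\hat\beta)$ diagonalizes $\left[\begin{smallmatrix}\omega'_{21}&\omega'_{24}\\ \omega'_{31}&\omega'_{34}\end{smallmatrix}\right]$, and $G_2=G(\hat\alpha,2,3)G(\hat\beta,1,4)$.

The whole matrix is then transformed by $G=G_1G_2D$ on the blocks $i$ and $j$. We allow any sign matrix $D$.

A *sweep* consists of the steps $(1,2),(1,3),\dots,(1,m),(2,3),\dots,(m-1,m)$. A *run* is an infinite sequence of sweeps. Each step subtracts from $\mathrm{offschur}^2$ the squared norm of the two off-diagonal blocks of its pivot. Hence $\mathrm{offschur}$ decreases to a limit, which we denote by $\mathrm{off}_\infty$.

**Definition 2.1.** A run is *admissible* if it satisfies the following two conditions.

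- **(A)** In each pair of angles, at least one angle has modulus at most $\pi/4$.
- **(Z)** Both angles are zero if the $2\times2$ matrix is already diagonal.

An admissible run is *right-bounded* if $|\beta|\le\pi/4$ in all steps, and *left-bounded* if $|\alpha|\le\pi/4$ in all steps. In either case, it is *one-sided*.

With convention (Z), both recipes of Subsection 2.1 give one-sided runs. The smallest rotations, for which $|\alpha|+|\beta|\le\pi/2$, give admissible runs.

### 2.3. Nearly diagonal matrices

**Lemma 2.2.** Let $\kappa>0$, $|a|,|d|\le1/\kappa$ and $\big||a|-|d|\big|\ge\kappa$. If $\epsilon=|b|+|c|$ is small enough in terms of $\kappa$, then every pair that diagonalizes $M$ and satisfies (A) has
$$
\alpha=\frac{ac+bd}{a^2-d^2}\,(1+O(\epsilon^2)),\qquad \beta=\frac{ab+cd}{a^2-d^2}\,(1+O(\epsilon^2)).
$$
The diagonal entries change by $O(\epsilon^2)$. The constants depend only on $\kappa$.

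*Proof.* By (2.1), both $\beta+\alpha$ and $\beta-\alpha$ are within $O(\epsilon)$ of $\pi\mathbb Z$. Each angle is thus within $O(\epsilon)$ of $\frac\pi2\mathbb Z$. By (A), one of them is $O(\epsilon)$. The other is then within $O(\epsilon)$ of $\pi\mathbb Z$, so it is $O(\epsilon)$ too. This bounds the change of the diagonal, and (2.2) gives the formulas. ∎

## 3. The limit of the off-diagonal norm

We show that the method can fail only by missing entire pairs of eigenvalues. We first describe steps on block-diagonal pivots. We do not assume (Z) here, because that condition does not pass to limits.

**Lemma 3.1.** Consider a step that satisfies (A) and whose pivot is block diagonal. It preserves $|\omega_{21}|$ and $|\omega_{43}|$. If these numbers differ, then $G$ is a sign matrix. If they are equal and nonzero, then both $2\times2$ diagonal blocks of $G$ are invertible.

*Proof.* There is nothing to prove for a zero pivot. If the two numbers differ, all four angles vanish by Lemma 2.2.

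Let $\omega_{21}=s\,\omega_{43}\ne0$ with $s=\pm1$. By (2.1) and (A), we have $\alpha=s\beta$ and $|\beta|\le\pi/4$, so $G_1$ leaves the pivot unchanged. The second matrix is $\mathrm{diag}(\omega_{21},-\omega_{43})$. Hence $\hat\alpha=-s\hat\beta$ and $|\hat\beta|\le\pi/4$, and $G_2$ also leaves the pivot unchanged. The leading block of $G_1G_2$ is
$$
\begin{bmatrix}\cos\beta\cos\hat\beta&-\sin\beta\sin\hat\alpha\\-\sin\alpha\sin\hat\beta&\cos\alpha\cos\hat\alpha\end{bmatrix}.
$$
Its determinant is $\cos^2\beta\cos^2\hat\beta+\sin^2\beta\sin^2\hat\beta\ge\frac14$. The two diagonal blocks of a $4\times4$ orthogonal matrix have the same singular values, so both are invertible. ∎

**Theorem 3.2.** Let $\Omega\in\mathrm{Skew}(2m)$ be nonzero, with eigenvalues $\pm \mathrm i\sigma_1,\dots,\pm \mathrm i\sigma_m$ and smallest nonzero singular value $\sigma_+$. For every admissible run from $\Omega$, there is a set $J\subseteq\{1,\dots,m\}$ such that
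$$
\mathrm{off}_\infty^2=2\sum_{j\in J}\sigma_j^2.\tag{3.1}
$$
Moreover, $\mathrm{off}_\infty=0$ if $\mathrm{offschur}(\Omega)\le\sqrt2\,\sigma_+$ or if $2m\le6$.

*Proof.* **A limiting run.** Let $W$ be an accumulation point of the matrices at the beginnings of the sweeps. It is orthogonally similar to $\Omega$, and $\mathrm{offschur}(W)=\mathrm{off}_\infty$. By a diagonal argument, we may assume that, for each $t$, the angles and the sign matrix of the $t$-th subsequent step converge along the same subsequence. Their limits define a run from $W$ that satisfies (A). All its pivots are block diagonal, because the off-diagonal blocks of the original pivots tend to zero.

By Lemma 3.1, the numbers $d_i=|W_{2i,2i-1}|$ are constant along this run. Let $P=\{i:d_i>0\}$. We claim that the block rows of $W$ indexed by $P$ have no nonzero off-diagonal block.

**Proof of the claim.** We use the description of sweeps by adjacent exchanges; cf. [8]. Place the blocks in a list, initially $(1,\dots,m)$, and exchange $i$ and $j$ at the step $(i,j)$. These two blocks are adjacent at that moment, and each sweep reverses the list. Every block travels back and forth, and it changes direction only at the ends of the list.

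Call $i\in P$ *active* if its block row has a nonzero block in the column of some block to its right. The last block of the list is never active.

Consider a step. The block that couples its two participants is zero before and after it, and every other block lies on the same side of both. The step therefore does not change which of the other blocks are active. By Lemma 3.1, it does not mix a block of $P$ with a block outside $P$. So some participant is active after the step if and only if some participant was active before.

Suppose that an active block exists, and let $i$ be the rightmost one. Assume that its next step moves it to the right, past $j$. If $d_j\ne d_i$, only signs change. If $d_j=d_i$, then $j$ belongs to $P$ and is not active. The part of block row $i$ to the right of the pair is then multiplied by an invertible matrix, by Lemma 3.1. In both cases, $i$ remains the rightmost active block. It keeps moving right and reaches the end of the list while active, which is impossible.

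Thus, at all times, the next step of the rightmost active block $i$ moves it to the left, past some $j$. After that step, $i$ or $j$ is the rightmost active block. It cannot be $j$, which either is last or will next move to the right. Hence $i$ moves left forever, which is again impossible. No block is therefore active. The mirror argument handles the columns to the left, and the claim follows.

**Conclusion.** Up to a permutation, $W$ is the direct sum of its diagonal blocks indexed by $P$ and of a matrix $W_0$ with zero diagonal blocks. Hence $\mathrm{off}_\infty=\|W_0\|_{\mathrm F}$, which gives (3.1).

We may assume $\mathrm{offschur}(\Omega)>0$. By (Z), the first sweep only changes signs until it reaches a pivot that is not block diagonal. Hence
$$\mathrm{off}_\infty<\mathrm{offschur}(\Omega)\le\|\Omega\|_{\mathrm F}.$$
If $\mathrm{offschur}(\Omega)\le\sqrt2\,\sigma_+$, then (3.1) forces $\mathrm{off}_\infty=0$.

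The strict inequality also shows that $P\neq\emptyset$. If $m\le3$, at most two blocks lie outside $P$. If there are two, their coupling undergoes only sign changes until it belongs to a pivot of the limiting run, where it is zero. Thus $W_0=0$. ∎

## 4. Hiding an entry: a simple $2\times2$ example

Consider $M=\left[\begin{smallmatrix}0&0\\4&3\end{smallmatrix}\right]$. Up to signs, it has two diagonalizations:
$$
R(0)^\top M\,R(-\arctan\tfrac43)=\begin{bmatrix}0&0\\0&5\end{bmatrix},\qquad
R(\tfrac\pi2)^\top M\,R(\arctan\tfrac34)=\begin{bmatrix}5&0\\0&0\end{bmatrix}.
$$
Only the second has $|\beta|\le\pi/4$, and it moves the zero row. The same holds in general:
$$
\text{if } M=\begin{bmatrix}0&0\\c&d\end{bmatrix},\ |c|>|d|\ \text{ and }\ |\beta|\le\frac\pi4,\quad\text{then }\tan\beta=\frac dc\ \text{ and }\ \alpha=\pm\frac\pi2.\tag{4.1}
$$
Indeed, $M$ has rank one, so one column of $MR(\beta)$ must vanish. The bound on $\beta$ excludes the first column.

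We use this motion to carry an entry. For $B\in\mathbb R^{m\times m}$, define
$$
\Omega_B=\sum_{i,j}b_{ij}\,(e_{2i}e_{2j-1}^\top-e_{2j-1}e_{2i}^\top)\in\mathrm{Skew}(2m).
$$
Its singular values are those of $B$, each taken twice. If the rows $k\ne l$ of $B$ vanish, then so do the rows and columns $2k$ and $2l$ of $\Omega_B$. For $\nu>0$, the matrix
$$
\Omega=\Omega_B\pm\nu\,(e_{2k}e_{2l}^\top-e_{2l}e_{2k}^\top)\tag{4.2}
$$
has the eigenvalues $\pm \mathrm i\nu$ in place of two zero eigenvalues, and
$$
\mathrm{offschur}(\Omega)^2=2\nu^2+2\,\mathrm{offdiag}(B)^2.\tag{4.3}
$$

A *Kogbetliantz step* $(i,j)$ on $B$ diagonalizes the $2\times2$ principal submatrix on $i,j$ by rotating these two rows and these two columns. We allow sign changes of these rows and columns afterwards. Listing $i$ and $j$ in the opposite order only changes the signs of the angles.

**Lemma 4.1.** Apply a step $(i,j)$ satisfying (A) to (4.2). Assume that $\{i,j\}\ne\{k,l\}$ and that the submatrix of $B$ on $i,j$ has distinct singular values. If $\{i,j\}$ contains $k$ or $l$, assume also that $\alpha\in\{0,\pm\pi/2\}$. Then the result is again of the form (4.2). The matrix $B$ undergoes a Kogbetliantz step with angles $(\alpha,\beta)$, and $k,l$ follow its two zero rows.

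*Proof.* The pivot does not contain $\pm\nu$, so $G_1$ performs the Kogbetliantz step. The second $2\times2$ matrix is diagonal, with entries of distinct moduli. Hence $G_2=I_4$ by Lemma 2.2. If $\{i,j\}$ contains $k$ or $l$, the rotation by $\alpha$ fixes or exchanges $e_{2i}$ and $e_{2j}$ up to signs. ∎

It remains to find a matrix $B$ whose two zero rows never meet in a pivot.

## 5. The counterexample

### 5.1. Splitting the sweeps into rounds

Let $m=6$. We label the six indices by $p_0,p_1,p_2,q_0,q_1,q_2$, with subscripts modulo $3$. A *round* consists of five steps in three phases:
$$
\text{I: }(q_0,q_2);\qquad\text{II: }(p_0,q_0),\ (p_1,q_2),\ (p_2,q_1);\qquad\text{III: }(p_0,p_1).
$$
After a round, we replace $p_j$ by $p_{j+1}$ and $q_j$ by $q_{j+1}$. The following three rounds repeat periodically.

| Round | $(p_0,p_1,p_2)$ | $(q_0,q_1,q_2)$ | I | II | III |
|---|---|---|---|---|---|
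| 0 | $(4,2,6)$ | $(1,5,3)$ | $(1,3)$ | $(1,4),(2,3),(5,6)$ | $(2,4)$ |
| 1 | $(2,6,4)$ | $(5,3,1)$ | $(1,5)$ | $(2,5),(1,6),(3,4)$ | $(2,6)$ |
| 2 | $(6,4,2)$ | $(3,1,5)$ | $(3,5)$ | $(3,6),(4,5),(1,2)$ | $(4,6)$ |

Prepend one step $(1,2)$ to this infinite sequence, and delete its first step $(5,6)$. Each index then meets the other five in the same order as in a row-cyclic run.

Steps on disjoint pairs commute, and neither changes the pivot of the other; cf. [6]. We can therefore rearrange any row-cyclic run into this sequence, by successively moving each step forward across steps disjoint from it. The rearrangement preserves all pivots and all angles. Hence it preserves $\mathrm{off}_\infty$.

### 5.2. A family of graded matrices

We consider matrices $B\in\mathbb R^{6\times6}$ whose rows $q_0$ and $q_1$ vanish and whose row $q_2$ is a combination of the rows $p_0,p_1,p_2$. With rows and columns ordered as $p_0,p_1,p_2,q_0,q_1,q_2$, we write
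$$
B=\begin{bmatrix}F&Y\\0_{2\times3}&0_{2\times3}\\x^\top F&x^\top Y\end{bmatrix},\qquad F,Y\in\mathbb R^{3\times3},\quad x\in\mathbb R^3.\tag{5.1}
$$
The entries of $F$, $Y$ and $x$ are indexed from $0$ to $2$.

Let $\gamma=1.35620\ldots$ be the positive root of $\gamma^6=\gamma^4+\gamma^2+1$. We track nine entries $w$, with target exponents $\tau$, and two ratios $z$:
$$
\begin{aligned}
w&=(x_0,\ x_1,\ x_2,\ y_{00},\ y_{11},\ y_{20},\ y_{01},\ f_{01},\ f_{12}),\\
\tau&=(1,\ \gamma,\ \gamma^2,\ \gamma^{-1},\ 1,\ \gamma,\ \gamma^2,\ \gamma^3-\gamma,\ \gamma^4-\gamma^2),\\
z&=(z_1,z_2)=\big(y_{00}^2/y_{02}^2,\ \ y_{12}^2/y_{11}^2\big).
\end{aligned}
$$

**Definition 5.1.** Fix $\kappa>0$ and let $0<\delta<1$. The matrix (5.1) is *$\delta$-graded* if:

- **(G1)** $\delta^{\tau_i+0.001}\le|w_i|\le\delta^{\tau_i-0.001}$ for $i=1,\dots,9$;
- **(G2)** $z\in[\frac32,2]^2$;
- **(G3)** $y_{10}=f_{02}=f_{20}=0$, $\ |y_{21}|\le\delta^{0.9}$, $\ |y_{22}|\le\delta^{1.5}$, $\ |f_{10}|\le\delta^{1.3}$ and $|f_{21}|\le\delta^{1.8}$;
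- **(G4)** the three numbers $|f_{jj}|$ lie in $[\kappa,1/\kappa]$ and differ pairwise by at least $\kappa$.

These conditions are invariant under sign changes of rows and columns. Put $\ell=(-\log|w_i|)_{i=1}^9$, and define
$$
\begin{aligned}
T\ell&=(\ell_2,\ \ell_3,\ \ell_2+\ell_8,\ \ell_5,\ \ell_6,\ \ell_7,\ \ell_2+\ell_5+\ell_8-\ell_1,\ \ell_9,\ \ell_4+\ell_6),\\
\Lambda(z_1,z_2)&=\big((1+z_1)/z_2,\ z_1\big).
\end{aligned}
$$
The map $\Lambda$ is the Lyness map [9]. The next lemma is proved in Appendix A.

**Lemma 5.2.** Let $B$ be $\delta$-graded, with $\delta$ small enough in terms of $\kappa$. Apply a round of Kogbetliantz steps whose right angles have modulus at most $\pi/4$.

1. All five $2\times2$ pivots have distinct singular values. The left angle is $\pm\pi/2$ in phase I, and it is zero in the steps $(p_1,q_2)$ and $(p_2,q_1)$.
2. After relabeling, the new matrix has the form (5.1) and satisfies (G3) with $\delta^\gamma$ in place of $\delta$.
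3. Its data, marked by hats, satisfy
$$
\hat\ell=T\ell+O(1),\qquad \hat z=\Lambda(z)+O(\delta^{0.1}),\qquad |\hat f_{jj}|=|f_{j+1,j+1}|+O(\delta^{0.1}).
$$

The constants depend only on $\kappa$.

### 5.3. Iterating the rounds

**Proposition 5.3.** Let $\mu_0>\mu_1>\mu_2>0$. There is $\kappa>0$ such that the following holds for all sufficiently small $\delta$. There is a $\delta$-graded matrix $B$ with $y_{21}=0$ and singular values $\mu_0,\mu_1,\mu_2,0,0,0$, such that any $k$ rounds with right angles in $[-\pi/4,\pi/4]$ produce a $\delta^{\gamma^k}$-graded matrix. This remains true after sign changes of the rows and columns of $B$.

*Proof.* Choose $\kappa$ so that (G4) holds for every diagonal $f=(f_{00},f_{11},f_{22})$ with $\|f-\mu\|_\infty\le2\kappa$. Let $\varphi=(1+\sqrt5)/2$. For $\|f-\mu\|_\infty\le\kappa$, set
$$
F=\begin{bmatrix}f_{00}&\delta^{\gamma^3-\gamma}&0\\0&f_{11}&\delta^{\gamma^4-\gamma^2}\\0&0&f_{22}\end{bmatrix},\quad
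Y=\begin{bmatrix}\delta^{1/\gamma}&\delta^{\gamma^2}&\varphi^{-1/2}\delta^{1/\gamma}\\0&\delta&\varphi^{1/2}\delta\\ \delta^{\gamma}&0&0\end{bmatrix},\quad
x=\begin{bmatrix}\delta\\ \delta^\gamma\\ \delta^{\gamma^2}\end{bmatrix}.
$$
The resulting matrix $B$ is $\delta$-graded and has rank three. It has $\ell=\log(1/\delta)\,\tau$ and $z=(\varphi,\varphi)$.

Let $s(f)$ be the vector of its three largest singular values. For small $\delta$, Weyl's inequality gives $\|s(f)-f\|_\infty\le\kappa$. By Brouwer's theorem, the map $f\mapsto\mu+f-s(f)$ has a fixed point in the cube $\|f-\mu\|_\infty\le\kappa$. We choose this $f$, so that $s(f)=\mu$.

Put $\delta_k=\delta^{\gamma^k}$ and $\eta=\sum_{k\ge0}\delta_k^{0.1}$. Then $\eta\to0$ as $\delta\to0$. Assume that the matrix after $j$ rounds is $\delta_j$-graded for every $j<k$. Lemma 5.2 applies to the first $k$ rounds and gives (G3) after $k$ rounds. We check the other conditions, with constants independent of $k$ and $\delta$.

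**Condition (G4).** Apart from the relabeling, each $|f_{jj}|$ has changed by $O(\eta)$ in total. This is less than $\kappa$ for small $\delta$.

**Condition (G2).** The recurrence $u_{j+1}=(1+u_j)/u_{j-1}$ runs through
$$
u,\quad v,\quad \frac{1+v}{u},\quad\frac{1+u+v}{uv},\quad\frac{1+u}{v},\quad u,\quad v,
$$
so $\Lambda^5$ is the identity on the positive quadrant. The point $z_*=(\varphi,\varphi)$ is fixed by $\Lambda$. Hence
$$V(z)=\max_{0\le j\le4}\|\Lambda^j(z)-z_*\|_\infty$$
satisfies $V\circ\Lambda=V$ and $V(z_*)=0$. It is Lipschitz on $[1,3]^2$, whose interior contains $[\frac32,2]^2$ and its image under $\Lambda$. Round $j$ thus increases $V$ by $O(\delta_j^{0.1})$. After $k$ rounds, $\|z-z_*\|_\infty\le V(z)=O(\eta)$, which gives (G2) for small $\delta$.

**Condition (G1).** Substitution shows that $T\tau=\gamma\tau$. The same computation works with any root of $\lambda^6-\lambda^4-\lambda^2-1$ in place of $\gamma$. These six roots are distinct: they are $\pm\gamma$ and four numbers of modulus $\gamma^{-1/2}$.

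Moreover, $T$ permutes the three linear forms $\ell_5-\ell_1$, $\ell_6-\ell_2$ and $\ell_7-\ell_3$ cyclically. The cube roots of unity are therefore eigenvalues too. So $T$ has nine distinct eigenvalues of modulus at most $\gamma$, and $\|T^j\|=O(\gamma^j)$. After $k$ rounds,
$$
\ell=\gamma^k\log(1/\delta)\,\tau+\sum_{j=0}^{k-1}O(\gamma^j)=\log(1/\delta_k)\Big(\tau+O\big(1/\log(1/\delta)\big)\Big).
$$
This gives (G1) for small $\delta$ and completes the induction. ∎

### 5.4. Nonconvergence of the method

**Theorem 5.4.** Let $n\ge12$ be even. Let $S\in\mathrm{Skew}(n)$ have, among its eigenvalues counted with multiplicity,
$$
0,\ 0,\ 0,\ 0,\quad\pm \mathrm i\mu_0,\ \pm \mathrm i\mu_1,\ \pm \mathrm i\mu_2,\quad\pm \mathrm i\nu,
$$
where $\mu_0>\mu_1>\mu_2>0$ and $\nu>0$. For every $\varepsilon>0$, there is a matrix $\Omega$ orthogonally similar to $S$ such that $\mathrm{offschur}(\Omega)<\sqrt2\,\nu+\varepsilon$ and every right-bounded run from $\Omega$ has
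$$\mathrm{off}_\infty=\sqrt2\,\nu.$$
The same holds for left-bounded runs, with another matrix $\Omega$. If $n=12$, condition (Z) is not needed.

*Proof.* Let $n=12$. Take $B$ from Proposition 5.3, with the labels of round 0. Its rows $1$ and $5$ vanish, and we set
$$\Omega=\Omega_B+\nu\,(e_2e_{10}^\top-e_{10}e_2^\top).$$
This matrix has the eigenvalues of $S$, so it is orthogonally similar to $S$. By (4.3), $\mathrm{offschur}(\Omega)<\sqrt2\,\nu+\varepsilon$ for small $\delta$.

Rearrange a run as in Subsection 5.1. Since $b_{12}=0$ and $b_{21}=y_{10}=0$, the initial step $(1,2)$ only changes signs, by Lemma 3.1. The entries $b_{56}=0$ and $b_{65}=y_{21}=0$ are not affected by steps among the indices $1,\dots,4$. We may thus reinsert the deleted step $(5,6)$ as a step with $G=I_4$. The rest of the run is then a sequence of full rounds.

We apply Lemmas 4.1 and 5.2 inductively, using Proposition 5.3. The two zero rows are $q_0,q_1$ before phase I and $q_1,q_2$ after it. No step of the round contains both. Each step that contains one of them has left angle $0$ or $\pm\pi/2$. Hence the form (4.2) is preserved throughout.

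After $k$ rounds, $B$ is $\delta^{\gamma^k}$-graded, so $\mathrm{offdiag}(B)\to0$. By (4.3), $\mathrm{off}_\infty=\sqrt2\,\nu$.

For left-bounded runs, use $\Omega_{B^\top}+\nu\,(e_1e_9^\top-e_9e_1^\top)$. Transposition exchanges the left and right angles. Lemma 4.1 holds with zero columns and odd indices in place of zero rows and even indices.

For $n>12$, append $2\times2$ diagonal blocks that carry the remaining eigenvalues. By (Z), every step involving an appended block only changes signs. The other steps form a run on the leading $12\times12$ matrix. ∎

**Corollary 5.5.** Let $n\ge12$ be even. For right-bounded runs, and likewise for left-bounded runs, the constant $\sqrt2$ in Theorem 3.2 cannot be increased. Moreover, the ratio $\mathrm{off}_\infty/\|\Omega\|_{\mathrm F}$ can be arbitrarily close to $1$.

*Proof.* For the first claim, let $\nu$ be the smallest nonzero singular value in Theorem 5.4. For the second, let $\nu\to\infty$ with the other eigenvalues fixed. ∎

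**Remark 5.6.** The example does not rely on a tie at the angle $\pi/4$. The right angle of phase I stays close to $\pm\arctan(\varphi^{-1/2})\approx\pm38.2^\circ$, and all other right angles are small.

## 6. Consequences for normal matrices and for the number of sweeps

Step I.1 of [10, Algorithm 5.1] applies cyclic Paardekooper sweeps implicitly to $\mathrm{skew}(A)$. It stops when $\mathrm{offschur}(\mathrm{skew}(A))\le\rho\|A\|_{\mathrm F}$. In this section, the side of the angle bound is fixed.

**Corollary 6.1.** Let $A$ be a real normal matrix of even order. Assume that it has at least four real eigenvalues, counted with multiplicity, and that its eigenvalues have at least four distinct positive imaginary parts. Let $\nu$ be the largest imaginary part. There is an orthogonal matrix $Q$ such that, with one-sided angles and exact arithmetic, step I.1 never stops on $Q^\top AQ$ for any $\rho<\sqrt2\,\nu/\|A\|_{\mathrm F}$.

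*Proof.* Apply Theorem 5.4 to $S=\mathrm{skew}(A)$, and write $\Omega=Q^\top SQ=\mathrm{skew}(Q^\top AQ)$. Along the run, $\mathrm{offschur}$ never falls below $\sqrt2\,\nu$. ∎

This includes orthogonal matrices and normal matrices with simple eigenvalues. Thus, for one-sided angles, no assumption on the later steps of the algorithm of [10] can guarantee its termination.

The matrices of Theorem 5.4 are singular. They also rule out any uniform bound on the number of sweeps for nonsingular matrices.

**Corollary 6.2.** For every $\rho<1$ and every $K\in\mathbb N$, there is a nonempty open set of matrices $\Omega\in\mathrm{Skew}(12)$ on which every run bounded on the fixed side has $\mathrm{offschur}>\rho\|\Omega\|_{\mathrm F}$ after $K$ sweeps. In particular, this happens for some nonsingular matrices with simple eigenvalues.

*Proof.* Take $\Omega_*$ from Theorem 5.4 with $\sqrt2\,\nu>\rho\|\Omega_*\|_{\mathrm F}$. Suppose that no neighborhood of $\Omega_*$ has the stated property. Then there are matrices $\Omega_j\to\Omega_*$ and runs that reach $\mathrm{offschur}\le\rho\|\Omega_j\|_{\mathrm F}$ in $K$ sweeps.

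Along a subsequence, all angles and sign matrices of these sweeps converge. The limits define $K$ sweeps from $\Omega_*$ that satisfy (A) and the one-sided bound, and that reach $\mathrm{offschur}<\sqrt2\,\nu$. Extending them to a run contradicts Theorem 5.4, which does not need (Z) for $n=12$.

Finally, nonsingular matrices with simple eigenvalues are dense in $\mathrm{Skew}(12)$. ∎

## 7. Conclusion

With one-sided angles, the cyclic Paardekooper method satisfies no analog of the Forsythe–Henrici theorem in even orders $n\ge12$. It block-diagonalizes every matrix with $\mathrm{offschur}(\Omega)\le\sqrt2\,\sigma_+$, and this radius is optimal.

The failure relies on an exact rank deficiency, and we make no claim that it persists under rounding errors. Three cases of global convergence remain open: the orders $8$ and $10$, nonsingular matrices, and the smallest rotations.

## Appendix A. Proof of Lemma 5.2

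We write $[t]$ for a quantity that is $O(\delta^t)$, and $u\simeq v$ if $|u|=|v|(1+O(\delta^{0.1}))$. All constants depend only on $\kappa$. The estimates passed from one phase to the next concern only moduli, so we ignore sign changes of rows and columns. Unprimed symbols refer to the initial matrix. One, two and three primes refer to the ends of phases I, II and III.

For small $\delta$, conditions (G1) and (G2) give the following bounds on the moduli.

| Entries | $y_{00},y_{02}$ | $x_0,y_{11},y_{12}$ | $f_{01}$ | $x_1,y_{20}$ | $f_{12}$ | $x_2,y_{01}$ |
|---|---|---|---|---|---|---|
| At most | $\delta^{0.73}$ | $\delta^{0.99}$ | $\delta^{1.13}$ | $\delta^{1.35}$ | $\delta^{1.54}$ | $\delta^{1.83}$ |
| At least | $\delta^{0.74}$ | $\delta^{1.01}$ | $\delta^{1.14}$ | $\delta^{1.36}$ | $\delta^{1.55}$ | $\delta^{1.85}$ |

### A.1. Phase I

The pivot on $(q_0,q_2)$ is $\left[\begin{smallmatrix}0&0\\h_0&h_2\end{smallmatrix}\right]$, where $h=x^\top Y$. We have
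$$
h_0=x_0y_{00}+[3.18]\simeq x_0y_{00},\qquad h_2=x_0y_{02}+[2.34]\simeq x_0y_{02}.
$$
Hence $h_0^2/h_2^2\simeq z_1\ge\frac32$, and (4.1) applies. The pivot has rank one, and the rows $q_0$ and $q_2$ are exchanged. The cosine $c_*$ and the sine $s_*$ of the right angle satisfy
$$
c_*^2\simeq\frac{z_1}{1+z_1},\qquad s_*^2\simeq\frac1{1+z_1}.\tag{A.1}
$$
In particular, both are bounded away from zero.

The matrix $F$, the vector $x$ and column $1$ of $Y$ are unchanged. Columns $0$ and $2$ of $Y$ are rotated. Since $y_{10}=0$ and $y_{22}=[1.5]$, we get
$$
y'_{10}\simeq s_*y_{12},\qquad y'_{12}\simeq c_*y_{12},\qquad y'_{20}\simeq c_*y_{20},\qquad y'_{22}\simeq s_*y_{20}.\tag{A.2}
$$
The step annihilates $h_2$, so $x_0y'_{02}+x_1y'_{12}+x_2y'_{22}=0$. The last term is $[3.18]$, whereas $|x_1y_{12}|\ge\delta^{2.37}$. Therefore
$$
y'_{02}\simeq c_*\,y_{12}\,x_1/x_0.\tag{A.3}
$$
By (G1) and (G2), this gives $\delta^{1.36}\le|y'_{02}|\le\delta^{1.35}$. The rotation preserves $y_{00}^2+y_{02}^2$, so $y'_{00}\simeq y_{00}/c_*$. In summary,
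$$
F=\begin{bmatrix}f_{00}&[1.13]&0\\ [1.3]&f_{11}&[1.54]\\0&[1.8]&f_{22}\end{bmatrix},\qquad
Y'=\begin{bmatrix}[0.73]&[1.83]&[1.35]\\ [0.99]&[0.99]&[0.99]\\ [1.35]&[0.9]&[1.35]\end{bmatrix}.
$$
The rows $q_1$ and $q_2$ vanish, and row $q_0$ consists of
$$
x^\top F=\big([0.99],[1.35],[1.83]\big),\qquad x^\top Y'=\big([1.72],[2.34],0\big).\tag{A.4}
$$

### A.2. Phase II

The three pivots are disjoint. Lemma 2.2 applies to each of them, so each has distinct singular values. Let $(\alpha_j,\beta_j)$ be the angles of the step that contains $p_j$. Since the rows $q_1$ and $q_2$ vanish, $\alpha_1=\alpha_2=0$. The other angles satisfy
$$
\alpha_0=[0.99],\qquad\beta_0\simeq y'_{00}/f_{00}=[0.73],\qquad\beta_1=[0.99],\qquad\beta_2=[0.9].
$$
All cosines are $1+[1.46]$, and the diagonal of $F$ changes by $[1.46]$.

We first apply the left rotation by $\alpha_0$. By (A.4), it makes $f_{02}$ equal to $[2.82]$. It preserves the other entries of row $0$ of $[F\ \ Y']$ up to $\simeq$.

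The right rotations then produce $y''_{00}=y''_{12}=y''_{21}=0$. Each remaining entry of $Y'$ and each off-diagonal entry of $F$ is multiplied by a cosine and receives the following additive term.

| Angle | Columns of $F$ and $Y$ | Terms added in $F$ | Terms added in $Y$ |
|---|---|---|---|
| $\beta_0$ | $0$ and $0$ | $f_{10}$: $[1.72]$; $\ f_{20}$: $y'_{20}\sin\beta_0$ | $y_{10}$: $[2.03]$; $\ y_{20}$: $0$ |
| $\beta_1$ | $1$ and $2$ | $f_{01}$: $[2.34]$; $\ f_{21}$: $[2.34]$ | $y_{02}$: $[2.12]$; $\ y_{22}$: $[2.79]$ |
| $\beta_2$ | $2$ and $1$ | $f_{02}$: $[2.73]$; $\ f_{12}$: $[1.89]$ | $y_{01}$: $[3.72]$; $\ y_{11}$: $[2.44]$ |

Comparison with the lower bounds shows that $y''_{ij}\simeq y'_{ij}$ for the six entries that are not annihilated. It also gives
$$
\begin{gathered}
f''_{01}\simeq f_{01},\qquad f''_{12}\simeq f_{12},\qquad f''_{20}\simeq y_{00}y_{20}/f_{00},\\
f''_{10}=[1.3],\qquad f''_{21}=[1.8],\qquad f''_{02}=[2.73].
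\end{gathered}\tag{A.5}
$$

Row $q_0$ is still a combination of the rows $p_0,p_1,p_2$. Substituting the inverse of the left rotation into the old relation gives its coefficients:
$$
x''=\frac{(x_0\cos\alpha_0-\sin\alpha_0,\ x_1,\ x_2)}{\cos\alpha_0+x_0\sin\alpha_0}.
$$
Its entry in column $p_0$ has been annihilated, so $x''_0f''_{00}+x''_1f''_{10}+x''_2f''_{20}=0$. Hence
$$
x''_0=[2.65],\qquad x''_1\simeq x_1,\qquad x''_2\simeq x_2.\tag{A.6}
$$

### A.3. Phase III

By (G4) and (A.5), Lemma 2.2 applies to the pivot on $(p_0,p_1)$, which therefore has distinct singular values. Since $f''_{10}=[1.3]$ and $|f_{01}|\ge\delta^{1.14}$, its angles satisfy
$$
\alpha\simeq\frac{f_{11}}{f_{00}^2-f_{11}^2}\,f_{01},\qquad\beta=[1.13].\tag{A.7}
$$
The left rotation acts on rows $0$ and $1$ of $[F''\ \ Y'']$ and on $(x''_0,x''_1)$. The right rotation acts on columns $0$ and $1$ of $F''$.

Since $|f_{01}x_1|\ge\delta^{2.5}$, (A.6) gives
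$$
x'''_0\simeq\alpha x_1,\qquad x'''_1\simeq x_1,\qquad x'''_2\simeq x_2.
$$
Rows $0$ and $1$ of $Y''$ are $(0,y''_{01},y''_{02})$ and $(y''_{10},y''_{11},0)$. Since $\alpha y''_{11}=[2.12]$ and $\alpha y''_{01}=[2.96]$, we obtain
$$
\begin{aligned}
y'''_{00}&=[2.12],& y'''_{01}&\simeq y_{01},& y'''_{02}&=[1.35],\\
y'''_{10}&\simeq s_*y_{12},& y'''_{11}&\simeq y_{11},& y'''_{12}&\simeq\alpha y'_{02}.
\end{aligned}
$$
Row $2$ of $Y''$ is unchanged.

In $F$, the step gives $f'''_{01}=f'''_{10}=0$. We have $\alpha f''_{12}=[2.67]$, $\beta f''_{21}=[2.93]$ and $|y_{00}y_{20}|\ge\delta^{2.1}$. Hence
$$
f'''_{02}=[2.67],\qquad f'''_{12}\simeq f_{12},\qquad f'''_{20}\simeq y_{00}y_{20}/f_{00},\qquad f'''_{21}=[1.8].
$$
The diagonal of $F$ changes by $[2.26]$. This completes the proof of part 1.

### A.4. Relabeling

The old rows $q_1,q_2,q_0$ become the new rows $q_0,q_1,q_2$. The form (5.1) is thus restored, with
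$$\hat x_i=x'''_{i+1},\qquad\hat y_{ij}=y'''_{i+1,j+1},\qquad\hat f_{ij}=f'''_{i+1,j+1}.$$
We have $\hat y_{10}=\hat f_{02}=\hat f_{20}=0$ and
$$
\hat y_{21}=[1.35],\qquad\hat y_{22}=[2.12],\qquad\hat f_{10}=[1.8],\qquad\hat f_{21}=[2.67].
$$
These exponents exceed $0.9\gamma<1.23$, $1.5\gamma<2.04$, $1.3\gamma<1.77$ and $1.8\gamma<2.45$, respectively. This proves part 2.

By (A.2), (A.3) and phase III, we have, entry by entry,
$$
\hat w\simeq\Big(x_1,\ x_2,\ \alpha x_1,\ y_{11},\ s_*y_{20},\ y_{01},\ \frac{\alpha c_*y_{12}x_1}{x_0},\ f_{12},\ \frac{y_{00}y_{20}}{f_{00}}\Big).
$$
The moduli of $c_*$, $s_*$, $f_{00}$, $y_{12}/y_{11}$ and $\alpha/f_{01}$ lie between positive constants, by (A.1), (G4), (G2) and (A.7). Taking logarithms gives $\hat\ell=T\ell+O(1)$.

Finally, $\hat y_{02}\simeq s_*y_{12}$ and $\hat y_{12}\simeq c_*y_{20}$. By (A.1),
$$
\hat z_1\simeq\frac{y_{11}^2}{s_*^2\,y_{12}^2}\simeq\frac{1+z_1}{z_2},\qquad \hat z_2\simeq\frac{c_*^2}{s_*^2}\simeq z_1.
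$$
The diagonal of $F$ has changed by $[1.46]$ in total. This proves part 3. ∎
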